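# A square-root-logarithmic limit on network gains in median regression with Gaussian scale-mixture errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust analyses of gene expression (GE) and copy number variation (CNV) often restrict only the conditional median of each gene's error. We ask how much power such an analysis can borrow from $p$ co-expressed genes that the tested CNV does not affect. Suppose that the true errors are Gaussian scale mixtures whose latent correlations with the target gene are at most $\rho<1$ in absolute value. With $n$ subjects, no test valid under the median model can multiply the effective sample size by more than $(1+o(1))G(n)$, whatever $p$ and the rest of the network. Here
$$G(n)=\frac{\pi}{2}\left\{\frac{\operatorname{agm}(1,\rho^2)\,\ln n}{1-\rho^2}\right\}^{1/2},$$
and agm is the arithmetic-geometric mean. The gain is also $O(\sqrt{\ln (2p)})$. When the remaining regression terms are known and $\ln p=n^{o(1)}$, a polynomial-time test that does not know the network attains $G(\min(n,p))$ on large hub networks with well-spread correlations. The order is therefore sharp, and so is the constant when $p\ge n$. On the same networks with Gaussian errors, generalized least squares gains a factor of order $p$. For arbitrary error dependence, with errors independent of the CNVs and a regular target density, the same test detects effects within logarithmic factors of the smallest size detectable under the median restriction alone.

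**Keywords:** Blaschke product; Gene co-expression; Median regression; Network structure; Seemingly unrelated regressions; Semiparametric efficiency

## 1. Introduction

Profiling studies measure thousands of expressions on the same subjects, and the errors of different genes are correlated. Genes that a CNV does not regulate can therefore be used to remove noise from a gene that it may regulate. For least squares this is Zellner's seemingly unrelated regression [17], whose gain can grow linearly with the number of genes.

Expression data are long-tailed. Wu et al. [16] accordingly model conditional medians, with a nonlinear *cis*-acting effect and sparse *trans*-acting effects. They use a network among CNVs but omit the network among GEs, citing numerical evidence [14] that it adds little. This leaves a basic question open: how much could any method gain from the GE network under their model?

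For fixed $p$, the efficiency bound involves the inverse covariance matrix of the error signs [4, 9]; see also [10]. That formula does not say how large the gain can be, and its derivation does not cover $p\ge n$. Eigenvalue bounds for related kernels are available when all pairs of variables are separated [13], which excludes tightly co-expressed genes. Lasso adjustment can handle many auxiliary variables [3, 11], but the guarantees there rely on sparse adjustment weights.

In this article, we determine the order of the largest possible gain for Gaussian scale-mixture errors, assuming only that correlations with the target gene are bounded away from $\pm1$. The order is $\sqrt{\ln\min(n,p)}$, and we find the exact constant when $p\ge n$. The limit holds even if every other regression parameter is known. In that setting a computable test attains it, provided that $\ln p=n^{o(1)}$. One consequence is that the familiar efficiency $2/\pi$ of the median has no counterpart for many responses: relative to generalized least squares, the efficiency of every valid median-based test can be $O(\sqrt{\ln p}/p)$. To our knowledge these results are new.

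Section 2 gives the settings. Section 3 describes the test and states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Data and model settings

Consider $n$ independent copies of $(X,y^0,\ldots,y^p)$, where $X$ is the vector of CNVs. Gene 0 is the target, and $x$ is the coordinate of $X$ whose *trans*-acting effect is tested. The model of [16] can be written as
$$y^m=F_m(X)+\alpha^m x+\varepsilon^m,\qquad \Pr(\varepsilon^m\le0\mid X)=1/2. \tag{1}$$
Here $F_m$ collects the intercept, the nonlinear *cis*-acting effect and the other linear effects. Genes $1,\ldots,p$ are negative controls [7], meaning that $\alpha^m=0$ for $m\ge1$. We test $\alpha=0$ against $\alpha>0$, where $\alpha=\alpha^0$.

Except in Corollary 2, the $F_m$ are known and have been subtracted from the responses. Granting this knowledge only strengthens the impossibility results. The number $p\ge1$ and all distributions may depend on $n$.

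Let $\mathcal N$ be the class of laws satisfying (1) with $\alpha=0$ and the given distribution of $X$. Let $\mathcal N(M')$ be the subclass in which each $\varepsilon^m$, given $X$, has a density on $[-1/M',1/M']$ with values in $[1/M',M']$ and derivative bounded by $M'$. This is the density condition of [16]. Fix $a\in(0,1/2)$ and put $z_a=\Phi^{-1}(1-a)$. A test is *valid* over a class if its largest rejection probability over that class is at most $a+o(1)$.

Let $\operatorname{sgn}(v)=1$ for $v>0$ and $-1$ otherwise. Write $S_m=\operatorname{sgn}(\varepsilon^m)$ and $S=(S_1,\ldots,S_p)^\top$. Let $g$ be the density of $\varepsilon^0$ under the alternative, and put
$$\theta_n=2g(0)\alpha\sqrt n .$$
Under (C1) and (C2) below, the single-gene sign test based on $\sum_i x_i\operatorname{sgn}(y_i^0)$ has power $\Phi(\theta_n-z_a)+o(1)$ for bounded $\theta_n$. A test with power $\Phi(\theta_n\sqrt G-z_a)+o(1)$ has thus multiplied the effective sample size by $G$. We call $G$ its *gain*.

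## 3. Robust network-assisted testing

Put $V_i=x_i(\operatorname{sgn}y_i^0,\ldots,\operatorname{sgn}y_i^p)^\top$. For $c\in\mathbb R^p$, put $v_c=(1,-c^\top)^\top$. Under the null hypothesis, $v_c^\top V_i$ has mean zero for every $c$. A good $c$ reduces the variance, but large weights make the mean sensitive to rare events. The two effects are balanced by
$$\Lambda(\tau)=\min_{c\in\mathbb R^p}\big\{\|S_0-c^\top S\|+\tau(1+\|c\|_1)\big\}, \tag{2}$$
where $\|\cdot\|$ is the $L^2$ norm of a random variable.

### 3.1. Computation

Set $\tau_n=(\ln n)^3\{\ln(2p+2)/n\}^{1/2}$, $n_1=\lfloor n/\ln n\rfloor$ and $n_2=n-n_1$.

**Step 1.** Compute a minimizer $\hat c$ and the minimum value $\hat\Lambda$ of
$$\Big\{n_1^{-1}\sum_{i\le n_1}(v_c^\top V_i)^2\Big\}^{1/2}+\tau_n\|v_c\|_1 .$$

**Step 2.** Reject if $T_n=(\hat\Lambda\sqrt{n_2})^{-1}\sum_{i>n_1}v_{\hat c}^\top V_i>z_a$.

Step 1 is a square-root Lasso [2], which is a second-order cone program. Neither a network nor a density is estimated.

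### 3.2. Efficiency properties

The constants $M\ge1$ and $\rho\in(0,1)$ are fixed. Conditions (C2)–(C4) describe the alternative at which power is evaluated.

**(C1)** $|x|\le M$ and $Ex^2=1$.

**(C2)** The error vector is independent of $X$. The density $g$ has derivative bounded by $M$ on $[-1/M,1/M]$, and $1/M\le g(0)\le M$.

**(C3)** $\varepsilon^m=\sigma_mZ_m$. The vector $Z$ is centered Gaussian with unit variances, and $\rho_m=EZ_0Z_m$ satisfies $|\rho_m|\le\rho$ for $m\ge1$. The positive vector $\sigma$ is independent of $Z$, with $E\sigma_m^{-2}\le M$ and $E\sigma_m^{-1}\ge1/M$.

**(C4)** $Z_1,\ldots,Z_p$ are independent given $Z_0$. Every subinterval of $[0,\rho]$ of length $d\ge p^{-1/2}$ contains at least $dp/M$ of the $|\rho_m|$.

Condition (C3) covers multivariate normal, $t$ and Cauchy errors, as well as the normal-Cauchy mixtures simulated in [16]. The correlations among control genes are unrestricted and may be singular. Condition (C4) describes a hub network and is used only for attainability.

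**Theorem 1.** *Assume (C1)–(C3). There are an absolute constant $C_0$ and a constant $M'$ depending only on $M$ such that the following holds for every sequence $p$. Let*
$$\bar G=\min\Big[G(n),\ C_0\{\ln(2p)/(1-\rho^2)\}^{1/2}\Big].$$
*If $\theta_n\sqrt{\bar G}\to\theta<\infty$, then every test valid over $\mathcal N(M')$ has power at most $\Phi(\theta-z_a)+o(1)$.*

The test in Theorem 1 may be designed with full knowledge of the alternative, including its network. The next two theorems concern the test of Section 3.1, which uses no such knowledge.

**Theorem 2.** *Under (C1), the test of Section 3.1 is valid over $\mathcal N$. If (C2) also holds, $\alpha\to0$ and $\liminf\theta_n/\Lambda(\tau_n)\ge\theta>z_a$, then its power is at least $\Phi(\theta-z_a)-o(1)$.*

**Theorem 3.** *Assume (C1)–(C4), $p\to\infty$ and $\ln p=n^{o(1)}$. If $\theta_n\sqrt{G(\min(n,p))}\to\theta\in(z_a,\infty)$, then the test of Section 3.1 has power at least $\Phi(\theta-z_a)-o(1)$. If also $p\ge n$, its power converges to $\Phi(\theta-z_a)$, and no test valid over $\mathcal N(M')$ does better in the limit.*

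Thus, once $p$ reaches $n$, further genes do not raise the largest possible gain to first order. The same proofs determine the order of the classical fixed-$p$ gain, which is $\Lambda(0)^{-2}$.

**Corollary 1.** *Under (C3), $\Lambda(0)^{-2}\le C_0\{\ln(2p)/(1-\rho^2)\}^{1/2}$ for every $p$. Under (C3) and (C4), $\Lambda(0)^{-2}\ge(1-o(1))G(p)$ as $p\to\infty$.*

For comparison, take $\sigma_m=1$ under (C4). Generalized least squares with known covariance has gain
$$\frac\pi2\Big\{1+\sum_{m\ge1}\frac{\rho_m^2}{1-\rho_m^2}\Big\}\asymp p .$$
This gives the relative efficiency $O(\sqrt{\ln p}/p)$ stated in Section 1.

Outside the Gaussian family, the quantity (2) still governs the problem.

**Theorem 4.** *Assume only (C1) and (C2). If $\theta_n=o\{\Lambda(n^{-1/2})\}$, then every test valid over $\mathcal N$ has power at most $a+o(1)$.*

Since $\Lambda(\tau_n)\le\sqrt n\,\tau_n\Lambda(n^{-1/2})$, Theorems 2 and 4 match within a factor of order $(\ln n)^3\sqrt{\ln(2p+2)}$. This holds for each dependence structure, without sparsity or eigenvalue conditions.

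Finally, the order $\sqrt{\ln n}$ remains attainable when the $F_m$ are estimated, provided that the gene-wise estimators have a Bahadur expansion.

**(C5)** For some fixed $\beta\in(0,1/2]$, estimators $\hat\alpha^m$ computed from $n_0=\lceil n^{1/(1+\beta)}\rceil$ subjects satisfy
$$\sqrt{n_0}(\hat\alpha^m-\alpha^m)=n_0^{-1/2}\sum_{i}\omega_m(X_i)\operatorname{sgn}(\varepsilon_i^m)+R_m ,$$
with $|\omega_m|\le M$ and $\Pr(|R_m|>n_0^{-\beta})\le1/n_0$. This holds for all $m$, over a class $\mathcal N'$ of null laws and at the alternative. At the alternative, $\omega_m(X)=x/\{2g_m(0)\}$, where $g_m$ is the density of $\varepsilon^m$.

The last expression is the weight for least absolute deviations when $x$ is centered and independent of the other regressors.

**Corollary 2.** *Assume (C1)–(C5), $p\ge n$ and $\ln p=n^{o(1)}$. There is a test, using only the estimators in (C5), that is valid over $\mathcal N'$ and has power at least $\Phi(\theta-z_a)-o(1)$ whenever $\theta_n\{\beta/(1+\beta)\}^{1/4}\sqrt{G(n)}\to\theta\in(z_a,\infty)$.*

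## 4. Discussion

Under (C3), the conditional mean of each control gene's sign is an analytic function of the target's latent error. The median responds to perturbations at arbitrarily fine scales around zero. Resolving a scale $w$ requires weights that are exponential in $w^{-2}$, while $n$ subjects support only weights of size about $\sqrt n$. This is the source of the factor $\sqrt{\ln n}$.

The limit is a price of restricting only the median. It does not apply to tests that assume the errors are independent of the CNVs under the null hypothesis, or that their law is known. Under (C1)–(C3), a larger gain from a GE network therefore requires an assumption beyond the median model.

Two constants are not determined here: the best one when $p$ is polynomially smaller than $n$, and the best one when the $F_m$ are unknown. The power statements are asymptotic, and we make no claim about numerical performance at moderate $n$.

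## Appendix: Proofs

Constants $C$ may depend on $M$ and $\rho$ unless stated otherwise, and $\varphi$ is the standard normal density. We pass to subsequences when convenient.

### A.1. A least favorable null law

The construction combines a two-point bound, as in [5], with the rare-mass device of Bahadur and Savage [1].

**Lemma 1.** *Assume (C1) and (C2). Let $h=h_n$ be a random variable such that $(h,\varepsilon)$ is independent of $X$, $Eh=0$ and $\|h\|\le1$. Put $b=EhS_0$, and suppose that $\sqrt n\,b\to\infty$ and $\theta_n/b\to\theta<\infty$. Suppose that either*

*(i) $\max_{m\ge1}|EhS_m|=o(n^{-1/2})$ and $Eh^2\mathbf 1(|h|>\omega\sqrt n)\to0$ for every $\omega>0$; or*

*(ii) $\max_{m\ge1}|EhS_m|=O(n^{-1/2})$ and $\theta=0$.*

*Then there are $Q_n\in\mathcal N$ such that every test with size at most $a+o(1)$ under $Q_n$ has power at most $\Phi(\theta-z_a)+o(1)$.*

*Proof.* Let $\chi$ be an odd $C^1$ function with $|\chi|\le1$, $0\le\chi'\le1$ and $\chi(v)=v$ for $|v|\le1/2$. Take $\omega=1/\{8M(\theta+1)\}$. Let $\tilde h$ be $\omega\sqrt n\,\chi\{h/(\omega\sqrt n)\}$ minus its mean. Then $\|\tilde h\|\le1$ and
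$$E|h-\tilde h|\le\frac{4}{\omega\sqrt n}\,Eh^2\mathbf 1(|h|>\omega\sqrt n/2).$$
The right side is $o(n^{-1/2})$ in case (i) and $O(n^{-1/2})$ in case (ii).

For fixed $x$, define
$$\lambda(x)=\frac{E\operatorname{sgn}(\alpha x+\varepsilon^0)}{E\,\tilde h\operatorname{sgn}(\alpha x+\varepsilon^0)} .$$
The numerator is $2g(0)\alpha x(1+o(1))$. Since $\alpha=O(b/\sqrt n)$, the Cauchy–Schwarz inequality shows that the denominator is $b+O(n^{-1/2}+\sqrt\alpha)=b(1+o(1))$. Hence $\lambda(x)=(\theta+o(1))x/\sqrt n$ uniformly, and eventually $|\lambda\tilde h|\le1/2$.

Let $Q^\circ$ have density $1-\lambda(x)\tilde h$ with respect to the alternative. It leaves the law of $X$ unchanged and gives $\operatorname{sgn}y^0$ conditional mean zero. For $m\ge1$, the conditional mean of $\operatorname{sgn}y^m$ is $-\lambda(x)E\tilde hS_m$. In both cases these means are bounded by some positive $\eta=o(1/n)$.

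Put $Q_n=(1-\eta)Q^\circ+\eta Q'$. Under $Q'$, the vector $X$ has the same law, and given $X$ the $y^m$ are independent mixtures of uniform laws on $[-2,-1]$ and $[1,2]$. Choose their mean signs to be $-(1-\eta)/\eta$ times those under $Q^\circ$. Then $Q_n\in\mathcal N$, and the $n$-fold products of $Q_n$ and $Q^\circ$ are within $n\eta\to0$ in total variation.

If $\theta=0$, then $nE\lambda^2\tilde h^2\to0$, so the $n$-sample laws under $Q^\circ$ and the alternative merge in total variation. Otherwise (i) supplies Lindeberg's condition. Under the alternative, $\sum_i\ln\{1-\lambda(x_i)\tilde h_i\}$ then converges to $N(-s^2/2,s^2)$ for some $s\le\theta$. Le Cam's lemmas and the Neyman–Pearson lemma bound the power by $\Phi(s-z_a)+o(1)$, even for tests that also observe $h$. ∎

**Proof of Theorem 4.** Let $\tau=n^{-1/2}$. The minimax theorem in the span of the signs gives
$$\Lambda(\tau)-\tau=\max\big\{EhS_0:\ \|h\|\le1,\ \max_{m\ge1}|EhS_m|\le\tau\big\}.$$
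Every $h$ in that span has mean zero. If $\sqrt n\,\Lambda(\tau)\to\infty$, apply Lemma 1(ii) to a maximizer. If $\sqrt n\,\Lambda(\tau)$ is bounded, then $\alpha=o(1/n)$. All conditional mean signs under the alternative are then $o(1/n)$, and the mixing step alone gives an indistinguishable null law. ∎

### A.2. The bound in terms of $p$

We reduce to an odd dimension of order $\ln p$ by a random projection, in the spirit of [8]. Odd dimensions play a related role for Lévy's Brownian motion [12].

**Lemma 2.** *Under (C3), on an enlarged probability space there is $h$ with $Eh=0$, $EhS_m=0$ for all $m\ge1$, $EhS_0>0$, and*
$$\|h\|^2/(EhS_0)^2\le C_0\{\ln(2p)/(1-\rho^2)\}^{1/2}.$$

*Proof.* All constants in this proof are absolute. Let $r$ be the least odd integer with $r\ge\max\{7,2\ln(2p)\}$, and put $R=\{(1-\rho^2)r\}^{1/2}/e$.

Write $Z_m=\rho_mZ_0+(1-\rho_m^2)^{1/2}w_m^\top W$, where the $w_m$ are unit vectors and $W\sim N(0,I_p)$ is independent of $Z_0$. Realize $W=\Gamma^\top\xi$, where $\Gamma$ is an $r\times p$ standard Gaussian matrix and $\xi$ is uniform on the unit sphere of $\mathbb R^r$. Take $Z_0,\Gamma,\xi,\sigma$ independent.

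Let $s_m=(1-\rho_m^2)^{1/2}|\Gamma w_m|$ and $\mathcal E=\{\min_ms_m\ge R\}$. Since $\Pr(\chi_r^2\le r/e^2)\le e^{-r/2}$, we have $\Pr(\mathcal E)\ge1/2$.

Given $\Gamma$ and $Z_0=z$, the variable $Z_m$ is distributed as $\rho_mz+s_m\xi_1$. The density of $\xi_1$ is proportional to the polynomial $(1-u^2)^{(r-3)/2}$ on $[-1,1]$. Consequently, on $\mathcal E$, the function $E(S_m\mid\Gamma,Z_0=z)$ is a polynomial of degree at most $r$ for $|z|\le R$.

Let $\mathcal J$ be the set of odd integers in $(4r,8r]$. Define an odd function $q$, vanishing outside $[-R,R]$, by
$$q(R\sin v)=\cos^{2r+1}v\sum_{j\in\mathcal J}\frac{\sin jv}{j},\qquad |v|\le\pi/2 .$$
Put $h=\mathbf 1_{\mathcal E}\,q(Z_0)/\varphi(Z_0)$. The symmetry $v\mapsto\pi-v$ gives, for bounded $f$,
$$\int qf=\frac R2\sum_{j\in\mathcal J}\frac1j\int_0^{2\pi}f(R\sin v)\cos^{2r+2}v\,\sin jv\,dv .$$
This vanishes when $f$ is a polynomial of degree at most $r$ on $[-R,R]$, because $3r+2<j$. Hence $Eh=0$ and $EhS_m=0$ for $m\ge1$.

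Let $U$ be a sum of $2r+2$ independent random signs, so that $\cos^{2r+2}v\,\sin jv=E\sin(j+U)v$. Each $j+U$ is positive and odd. Taking $f=\operatorname{sgn}$ and using Jensen's inequality,
$$\int q\operatorname{sgn}=2R\sum_{j\in\mathcal J}\frac1j\,E\frac1{j+U}\ge2R\sum_{j\in\mathcal J}j^{-2}\ge\frac R{16r}.$$
Thus $EhS_0\ge R/(32r)$.

Finally, $\varphi(R\sin v)\ge\varphi(0)\cos^{R^2}v\ge\varphi(0)\cos^rv$. It follows that $|h|\le C$, and Parseval's identity gives $\|h\|^2\le CR/r$. The ratio in the lemma is therefore at most $Cr/R$. ∎

### A.3. A Blaschke product

Let $H_j$ be the orthonormal Hermite polynomials, and write $\operatorname{sgn}=\sum_j\gamma_jH_j$. Sheppard's formula $\sum_j\gamma_j^2t^j=(2/\pi)\arcsin t$ shows that $\gamma_j\ne0$ exactly for odd $j$. With $c_*=(2/\pi)^{3/2}$, it also gives
$$\gamma_j^2\sim c_*j^{-3/2}\quad(j\text{ odd}),\qquad \sum_{j\ge K}\gamma_j^2\sim c_*K^{-1/2}. \tag{3}$$
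Moreover, $E(S_m\mid Z_0)=\sum_j\gamma_j\rho_m^jH_j(Z_0)$. Approximating $S_0$ thus amounts to extrapolating from $[-\rho,\rho]$ to $1$. Blaschke products and Green potentials are the classical tools for such problems [6].

Define
$$u(z)=\frac1I\operatorname{Re}\int_z^1\frac{dw}{\sqrt{(w^2-\rho^2)(1-\rho^2w^2)}},\qquad I=\int_\rho^1\frac{dw}{\sqrt{(w^2-\rho^2)(1-\rho^2w^2)}},$$
using the branch that is positive on $(\rho,1]$. The differential is purely imaginary along the unit circle and along the slit $[-\rho,\rho]$. Hence $u$ is single-valued and harmonic in the slit disc, equals 0 on the circle, and equals 1 on the slit.

The substitution $w\mapsto1/w$ shows that $2I$ is the same integral over $[\rho,1/\rho]$. Gauss's formula for the arithmetic-geometric mean then gives $I=\pi/\{4\operatorname{agm}(1,\rho^2)\}$. Put
$$\kappa=-u'(1)=\frac{4\operatorname{agm}(1,\rho^2)}{\pi(1-\rho^2)},\qquad\text{so that}\qquad G(n)=c_*^{-1}\big(\tfrac12\kappa\ln n\big)^{1/2}. \tag{4}$$

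Let $b_t(z)=(z-t)/(1-tz)$ and $k(t,z)=-\ln|b_t(z)|$. The function $u$ is superharmonic in the disc and vanishes on its boundary. The Riesz representation gives
$$u(z)=\int k(t,z)\,d\mu(t),\qquad d\mu(t)=\frac{dt}{\pi I\sqrt{(\rho^2-t^2)(1-\rho^2t^2)}}\quad(|t|<\rho),$$
where the density is read from the jump of the normal derivative across the slit. Differentiating at $z=1$ yields $\kappa=\int(1+t)/(1-t)\,d\mu(t)$.

Let $-\rho=t_0<\cdots<t_N=\rho$ divide the slit into $N$ cells of equal $\mu$-mass $1/L$. Then $L\asymp N$, and $L$ can be prescribed up to $O(1)$. Define
$$B=\prod_{l=0}^Nb_{t_l},\qquad B_l=B/b_{t_l},\qquad K=\lceil\kappa L\rceil,\qquad \delta=c_*K^{-1/2}.$$

**Lemma 3.** *For large $N$:*

*(a) the nodes are separated by at least $1/(CN^2)$;*

*(b) $|B|\le N^Ce^{-L}$ on the slit;*

*(c) $|B_l(t_l)|\ge e^{-L}/2$ for every $l$;*

*(d) the squared Taylor coefficients of $\{B(z)-z^K\}/(1-z)$ sum to at most $C\sqrt K$.*

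*Statements (c) and (d) persist if each node is moved within the slit by at most $N^{-4}$.*

*Proof.* An interval of length $d$ has $\mu$-mass at most $C\sqrt d$, which gives (a). Together with $k(t,z)\le\ln(2/|t-z|)$, it also shows that the $\mu$-average of $k(\cdot,z)$ over any cell is at most $C\ln N$ for $z$ on the slit.

For such $z$, the cell averages sum to $Lu(z)=L$. The function $k(t,z)$ is positive and decreases as $t$ moves away from $z$ on either side. Set aside one cell containing $z$, and bound the average on every other cell by the value at its endpoint nearer to $z$. This gives $L\le\sum_lk(t_l,z)+C\ln N$, which is (b).

For $l'\ne l$, bound $k(t_{l'},t_l)$ by the average over the cell adjacent to $t_{l'}$ on the side of $t_l$. Summing gives $|B_l(t_l)|\ge e^{-L}$. By (a), moving the nodes changes each factor by a ratio $1+O(N^{-2})$. This proves (c).

By monotonicity, $\sum_l(1+t_l)/(1-t_l)=\kappa L+O(1)$, also after the nodes are moved. For $|v|\le\pi$, we have $\arg b_t(e^{iv})=v(1+t)/(1-t)+O(v^2)$ uniformly in $t$. Hence
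$$|B(e^{iv})-e^{iKv}|\le\min\{2,\ C(|v|+Kv^2)\}.$$
Square, divide by $v^2$, and integrate, splitting at $|v|=K^{-1/2}$. Parseval's identity gives (d). ∎

### A.4. The bound in terms of $n$

**Lemma 4.** *Under (C3), as $N\to\infty$ there is an odd polynomial $h=h(Z_0)$ of degree $O(K\ln K)$ such that*
$$\|h\|^2\sim\delta,\qquad EhS_0\sim\delta,\qquad \max_{m\ge1}|EhS_m|\le N^Ce^{-L}.$$
*Moreover, $Eh^2\mathbf 1(|h|>D)=o(\delta)$ for every sequence $D\to\infty$.*

*Proof.* Let $A=\lceil K\ln K\rceil$, and write
$$\Psi(z)=c_*\sum_{j=0}^A(K+j)^{-3/2}z^j,\qquad B(z)\Psi(z)=\sum_jd_jz^j .$$
On the closed unit disc, $|\Psi|\le C$. Summation by parts gives $|(1-z)\Psi(z)|\le CK^{-3/2}$ there. Cauchy's estimate on $|z|=\rho^{-1/2}$ gives, for large $N$,
$$\sum_{j>2A}|d_j|\le C^N\rho^{A/2}\le e^{-L}.$$

Set $h=\sum_{j\le2A,\ j\text{ odd}}(d_j/\gamma_j)H_j$. Then $EhS_m$ differs by at most $e^{-L}$ from the odd part of $B\Psi$ at $\rho_m$, where $\rho_0=1$. For $m\ge1$, Lemma 3(b) gives the required bound. For $m=0$, we obtain $EhS_0=\Psi(1)/2+O(K^{-3/2})\sim\delta$.

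Let $d_j^0=c_*j^{-3/2}\mathbf 1(K\le j\le K+A)$ be the coefficients of $z^K\Psi$. Lemma 3(d) and the bound on $(1-z)\Psi$ give $\sum_j(d_j-d_j^0)^2\le CK^{-5/2}$. Therefore
$$\sum_{j\le2A,\ j\text{ odd}}(d_j-d_j^0)^2/\gamma_j^2\le CA^{3/2}K^{-5/2}=o(\delta).$$
With $h_K=\sum_{j\ge K}\gamma_jH_j$, it follows from (3) that $\|h-h_K\|^2=o(\delta)$. In particular, $\|h\|^2\sim\delta$.

For the last assertion, take a polynomial $P(y)=\sum_ip_iy^i$ with $P(1)=0$, and let $f=\sum_jP(e^{-j/K})\gamma_jH_j$. This is a linear combination of Gaussian smoothings of the sign function, so $|f|\le\sum_i|p_i|$. By (3) and dominated convergence,
$$\delta^{-1}\|f-h_K\|^2\to\frac12\int_0^\infty\{P(e^{-v})-\mathbf 1(v\ge1)\}^2v^{-3/2}\,dv .$$
The measure $(1-e^{-v})^2v^{-3/2}dv$ is finite, and polynomials in $e^{-v}$ are dense in its $L^2$ space. The limit can therefore be made arbitrarily small by the choice of $P$. Once $D\ge2\sum_i|p_i|$, we have $Eh^2\mathbf 1(|h|>D)\le4\|h-f\|^2$, which completes the proof. ∎

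**Proof of Theorem 1.** Take $C_0\ge\pi/2$, so that $\bar G=G(n)$ whenever $p\ge n$.

If $\bar G=G(n)$, use Lemma 4 with $L=\frac12\ln n+\sqrt{\ln n}+O(1)$. The variable $h/\|h\|$ satisfies Lemma 1(i), and $b^{-2}\sim1/\delta\sim G(n)$ by (4).

Otherwise $p<n$, and we use Lemma 2. Now $h/\|h\|$ is bounded by a power of $\ln n$ and is orthogonal to every $S_m$ with $m\ge1$. It satisfies Lemma 1(i) with $b^{-2}\le\bar G$.

It remains to show that $Q_n\in\mathcal N(M')$ for large $n$. Let $q_m$ be the density of the signed measure $E\{\tilde h\mathbf 1(Z_m\in\cdot)\}$. We claim that
$$|q_m|+|q_m'|\le(\ln n)^C\qquad\text{for all }m. \tag{5}$$
In both constructions, oddness makes the centering in $\tilde h$ vanish.

For Lemma 4 and $m=0$, (5) follows from Cramér's inequality $|H_j(z)|\le1.09e^{z^2/4}$ and $H_j'=\sqrt jH_{j-1}$. For $m\ge1$, condition on $Z_0$. The conditional density of $Z_m$ and its derivative are bounded by $C$, and $E|\tilde h|\le1$.

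For Lemma 2, the truncation is eventually inactive. The case $m=0$ follows from $|q|\le C$ and $|q'|\le Cr/R$. For $m\ge1$, condition on $(Z_0,\Gamma)$. On $\mathcal E$, the conditional density of $Z_m$ is $C^1$, and it and its derivative are at most $Cr^C$. This proves (5).

The density $g_m(y)=E\sigma_m^{-1}\varphi(y/\sigma_m)$ satisfies $\varphi(0)/M\le g_m(0)\le\sqrt M$ and $|g_m'|\le M$. Under $Q_n$, the conditional density of $y^m$ on $(-1,1)$ is
$$(1-\eta)\big\{g_m(y)-\lambda(x)E\sigma_m^{-1}q_m(y/\sigma_m)\big\},$$
with $y$ replaced by $y-\alpha x$ when $m=0$. By (5) and (C3), the second term and its derivative tend to zero uniformly. A suitable $M'$ depending only on $M$ therefore exists. ∎

### A.5. Matching weights

**Lemma 5.** *Assume (C3) and (C4), and let $D\to\infty$ with $D\le\sqrt p$. There is $c$ with $\|c\|_1\le D$ and $\|S_0-c^\top S\|^2\le(1+o(1))/G(D^2)$.*

*Proof.* Take $L=\ln D-5\ln\ln D+O(1)$, so that $\delta\sim1/G(D^2)$ by (4).

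By (C4), for each node $t_l$ there are $J\ge p/(CN^4)$ genes whose correlation with the target lies within $N^{-4}$ of $t_l$, after reversing the gene's sign if necessary. Form $J$ groups, each containing one such gene per node. By Lemma 3(a), each gene is used at most twice.

Fix a group, and let $t_l$ and $B$ now refer to its actual correlations. Partial fractions and the identity $b_t(1/z)=1/b_t(z)$ give
$$\frac{B(z)}{1-z}=\frac1{1-z}-\sum_l\frac{c_l}{1-t_lz},\qquad c_l=\frac{1+t_l}{B_l(t_l)} .$$
The case $t_l=0$ follows by continuity. By Lemma 3(c), $\sum_l|c_l|\le D_1$, where $D_1=CD/(\ln D)^4$.

The Taylor coefficients of the left side are $e_j=1-\sum_lc_lt_l^j$. On $|z|=1/2$, each $|b_{t_l}|$ is at most $(1+2\rho)/(2+\rho)<1$. Cauchy's estimate makes $e_j$ exponentially small in $K$ for $j\le\eta_0K$, where $\eta_0\in(0,1)$ is a small constant. For larger $j$, we have $\gamma_j^2\le CK^{-3/2}$. Lemma 3(d) therefore gives
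$$\sum_j\gamma_j^2\{e_j-\mathbf 1(j\ge K)\}^2=O(1/K),\qquad\text{and hence}\qquad\sum_j\gamma_j^2e_j^2\sim\delta,$$
uniformly over groups. The last sum is the squared norm of the conditional mean, given $Z_0$, of that group's residual.

Let $c$ be the average of the $J$ weight vectors, with the sign reversals included. Then $\|c\|_1\le D_1\le D$ and $\|c\|_\infty\le2D_1/J$. By convexity,
$$\|E(S_0-c^\top S\mid Z_0)\|^2\le(1+o(1))\delta .$$
By conditional independence, the conditional variance of $c^\top S$ is at most $\sum_mc_m^2\le2D_1^2/J=O\{(\ln D)^{-4}\}=o(\delta)$. ∎

**Proof of Corollary 1.** With $h$ from Lemma 2, we have $EhS_0=Eh(S_0-c^\top S)\le\|h\|\,\|S_0-c^\top S\|$ for every $c$. This proves the first claim. The second is Lemma 5 with $D=\sqrt p$. ∎

### A.6. Analysis of the test

For a random vector $V=(V^0,\ldots,V^p)^\top$, let $\Lambda_V=\min_c\{\|v_c^\top V\|+\tau_n\|v_c\|_1\}$.

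**Lemma 6.** *Apply Steps 1 and 2 to independent copies of $V\in[-M,M]^{p+1}$, where $\max_{m\ge1}|EV^m|=O(1/n)$. If $EV^0=O(1/n)$, the rejection probability is at most $a+o(1)$. If $\liminf\sqrt n\,EV^0/\Lambda_V\ge\theta>z_a$, it is at least $\Phi(\theta-z_a)-o(1)$.*

*Proof.* We use Theorem 1 of Srebro et al. [15], specialized to squared loss and a function class bounded by $M$. With probability at least $1-1/n$, every function in the class has population mean square $\ell$ and empirical mean square $\hat\ell$, based on $n_1$ observations, satisfying
$$\ell\le\hat\ell+C(\hat\ell^{1/2}\Delta+\Delta^2),\qquad\Delta=(\ln n_1)^{3/2}\mathcal R+(\ln n/n_1)^{1/2}.$$
Here $\mathcal R$ is the worst-case Rademacher complexity of the class.

For $\{v^\top V:\|v\|_1\le1\}$, we have $\mathcal R\le M\{2\ln(2p+2)/n_1\}^{1/2}$, so $\Delta=o(\tau_n)$. Taking square roots and using homogeneity gives $\|v_{\hat c}^\top V\|\le\hat\Lambda$ with probability tending to one.

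For the fixed vector $v$ attaining $\Lambda_V$, the empirical mean square has variance at most $M^2\|v\|_1^2\|v^\top V\|^2/n_1$. Its square root therefore differs from $\|v^\top V\|$ by $O_P(\|v\|_1/\sqrt{n_1})$. Hence $\hat\Lambda\le(1+o_P(1))\Lambda_V$.

Condition on the first $n_1$ observations, on these events. Since $\tau_n\|v_{\hat c}\|_1\le\hat\Lambda$, the statistic $T_n$ is a sum of independent terms bounded by $M/(\tau_n\sqrt{n_2})=o(1)$. Its variance is at most 1, and its mean is $\sqrt{n_2}\,EV^0/\hat\Lambda+o(1)$. Every subsequential limit of the centered statistic is thus $N(0,s^2)$ with $s\le1$. The mean is $o(1)$ in the first case and at least $\theta-o(1)$ in the second. Both claims follow because $0<z_a<\theta$. ∎

**Proof of Theorem 2.** Under any sequence of laws in $\mathcal N$, we have $EV=0$. Lemma 6 gives validity.

At the alternative, $EV^m=0$ for $m\ge1$, $\sqrt n\,EV^0\sim\theta_n$, and $\Lambda_V\le\Lambda(\tau_n)+C\sqrt\alpha$. Since $\Lambda(\tau_n)\ge\tau_n$, the hypothesis implies $\sqrt n\,\theta_n\to\infty$. Therefore $\sqrt\alpha/\theta_n=O\{(\sqrt n\,\theta_n)^{-1/2}\}\to0$, and Lemma 6 gives the power bound. ∎

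**Proof of Theorem 3.** Apply Lemma 5 with $D=\min\{\sqrt p,\ 1/(\tau_n\ln n)\}$. Then $\ln D^2\sim\ln\min(n,p)$ and $\tau_n(1+D)\le2/\ln n$. Hence
$$\Lambda(\tau_n)\le(1+o(1))\,G(\min(n,p))^{-1/2}.$$
Theorem 2 gives the lower bound on power. For $p\ge n$, Theorem 1 gives the matching upper bound. ∎

**Proof of Corollary 2.** Split the sample into $n'=\lfloor n/n_0\rfloor\sim n^{\beta/(1+\beta)}$ batches of size $n_0$. In each batch, let $V^m$ be $\sqrt{n_0}\,\hat\alpha^m/\ln n$, clipped to $[-1,1]$. Apply Steps 1 and 2 to these $n'$ vectors.

By (C5) and Hoeffding's inequality, both under $\mathcal N'$ and at the alternative,
$$V^m=\frac1{\ln n}\Big\{\sqrt{n_0}\,\alpha^m+n_0^{-1/2}\sum_i\omega_m(X_i)\operatorname{sgn}(\varepsilon_i^m)\Big\}+R_m',\qquad\|R_m'\|=O(1/n').$$
Lemma 6, with $n'$ in place of $n$, gives validity.

At the alternative, take $c$ from Lemma 5 with $D=1/\{\tau_{n'}(\ln n)^2\}$, and use the weights $c_mg_m(0)/g(0)$. This yields
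$$\Lambda_V\le\frac{1+o(1)}{2g(0)\sqrt{G(n')}\,\ln n},\qquad\sqrt{n'}\,EV^0\sim\frac{\alpha\sqrt n}{\ln n}.$$
Since $G(n')\sim\{\beta/(1+\beta)\}^{1/2}G(n)$, Lemma 6 completes the proof. ∎
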